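\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\newtheorem*{replinear}{Theorem \ref{thm:linear}}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\textsc{Count-Sketch}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\colspace}{colsp}

\begin{document}

\title{A Short Proof for Learning-Augmented Subspace Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subspace embedding shortens a tall matrix while nearly preserving every norm in its column space. \CS{} does this with one nonzero entry per column, but its number of rows must be quadratic in the dimension. Li, Lin and Woodruff showed that a nearly linear number suffices for the light rows, once an oracle has set aside the rows of large leverage score. Their proof adapts a chaining argument of Bourgain, Dirksen and Nelson. We give a one-page proof of their theorem, with explicit constants and without the $\polylog(1/\eps)$ factors in its hypotheses. We insert the rows one at a time and stop as soon as the error is too large. Until then, the accuracy of the current sketch controls the next step. The only outside result used is the Golden--Thompson inequality. A separate argument with the same martingale removes the remaining logarithm from the number of rows.
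\end{abstract}

\section{Introduction}
Many algorithms for large optimization problems spend most of their time on a Hessian $A^\top A$, where $A\in\R^{n\times d}$ and $n\gg d$. Methods such as the iterative Hessian sketch~\cite{PW16} save time by working with a much shorter matrix $SA$. Their convergence is governed by the quality of $S$ as a subspace embedding, that is, by the least $\eps$ such that $\norm{SAx}_2^2=(1\pm\eps)\norm{Ax}_2^2$ for every $x$.

A particularly cheap choice of $S$ is \CS~\cite{CW17}, which has one nonzero entry per column and fails with probability at most $\delta$ when it has $O(d^2/(\delta\eps^2))$ rows~\cite{MM13,NN13}. The quadratic dependence on $d$ can be avoided in two ways. The first is to use several nonzero entries per column. This was analyzed by trace moments in~\cite{NN13}, by decoupling and trace inequalities in~\cite{Coh16}, and by random matrix universality in~\cite{CDDR24,CDD25}; recently Heidary~\cite{Hei26} obtained the parameters conjectured in~\cite{NN13}. The second is to assume that $A$ has small leverage scores. Bourgain, Dirksen and Nelson~\cite{BDN15} proved that one nonzero entry per column and nearly linearly many rows are then enough. Cartis, Fiala and Shao~\cite{CFS21} obtained linearly many rows by a union bound over a net, but for leverage scores of order about $1/d^2$. Leverage-dependent bounds also follow from universality~\cite{CDDR24}.

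\paragraph{Learned Sketching.}
A learned sketch uses past inputs to choose $S$~\cite{IVY19}. Li, Lin and Woodruff~\cite{LLW21} (see also~\cite{LLLVW23}) proposed learning which rows have leverage score at least $\eps/d$, keeping those rows intact, and hashing the others. Their main theorem says that, for $d$ large enough, $O((d/\eps^2)(\polylog(1/\eps)+\log(1/\delta)))$ buckets suffice.

Their proof consists of modifications to the proof of~\cite[Theorem 5]{BDN15}. That proof fixes the positions of the nonzero entries and applies a chaining bound for suprema of chaos processes~\cite{KMR14} to the signs. It must then control the geometry of the random buckets, which takes an entropy integral, covering estimates in a random seminorm, symmetrization and matrix moment inequalities. This raises two questions: (1) {\it can the theorem be proved without analyzing the individual buckets?} (2) {\it are the logarithms in the number of buckets needed?}

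\paragraph{Our Contributions.}
We prove the theorem of~\cite{LLW21} by revealing the columns of $S$ one at a time, position and sign together. When a row of the input is added to a random bucket, the change in the error depends only on that row and on the current content of the bucket. If the sketch is accurate so far, then the matrix of all bucket contents has operator norm at most $\sqrt2$. This single bound controls both the size and the variance of the change, and the theorem follows from an exponential moment computation. There is no chaining, net, decoupling, symmetrization or counting of graphs, and no concentration inequality is quoted. The entire proof is Appendix~\ref{sec:main_proof}.

We also show that $O(d/\eps^2)$ buckets suffice under the same hypotheses, up to constants. This gives the sketch size announced in the introduction of~\cite{LLW21}, which is smaller than the one in their theorem. The proof of the main theorem does not depend on this addition.

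The general techniques are borrowed. Viewing a quadratic form in independent variables as a martingale is classical. Stopping a matrix martingale so that its accuracy bounds its own variance is an idea from spectral sparsification; see Kyng and Sachdeva~\cite{KS16} and Cohen, Musco and Pachocki~\cite{CMP16}. Iterating the Golden--Thompson inequality is due to Ahlswede and Winter~\cite{AW02}, and we subtract the variance in the exponent as Oliveira~\cite{Oli09} does in proving the matrix Freedman inequality (see also~\cite{Tro11}). Our second result follows Tropp's use of Lindeberg replacement for the trace exponential~\cite{Tro26}. Our contribution is the observation that \CS{} fits this scheme, with exactly the parameters that the theorem requires. We are not aware of an earlier proof along these lines.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural and $\eps\in(0,1)$ throughout. We write $\opnorm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, $I_d$ for the identity, $\lambda_{\max}$ for the largest eigenvalue, and $\preceq$ for the positive semidefinite order. A random vector $y$ is symmetric if $y$ and $-y$ have the same distribution.

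\paragraph{Leverage Scores.}
Let $A\in\R^{n\times d}$ have full column rank, and let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of its column space $\colspace(A)$. If $u_j^\top$ is the $j$-th row of $U$, then the $j$-th leverage score is $\tau_j(A)=\norm{u_j}_2^2$. We have
\begin{equation}\label{eqn:rows}
\sum_{j=1}^n u_ju_j^\top=I_d,\qquad \sum_{j=1}^n\norm{u_j}_2^2=d.
\end{equation}

\paragraph{\CS.}
In a \CS{} matrix with $m$ rows, column $j$ equals $v_je_{p_j}$. The positions $p_j\in[m]$ and the signs $v_j\in\{-1,1\}$ are uniform and mutually independent.

\paragraph{Subspace Embeddings.}
The guarantee we want from a sketch $S$ is
\begin{equation}\label{eqn:embedding}
\big|\norm{Sx}_2^2-\norm{x}_2^2\big|\le\eps\norm{x}_2^2\quad\text{for all }x\in\colspace(A).
\end{equation}
It is equivalent to $\opnorm{(SU)^\top SU-I_d}\le\eps$.

\paragraph{Golden--Thompson Inequality.}
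For real symmetric matrices $H$ and $Z$ of the same size, $\tr e^{H+Z}\le\tr(e^He^Z)$. See, e.g., \cite[Section IX.3]{Bha97}.

\section{Learning-Augmented Subspace Embeddings via Stopping}
In this section we state both results and explain why they hold. The setting is that of~\cite{LLW21}. An oracle supplies a set $I\subseteq[n]$ containing every $j$ with $\tau_j(A)\ge\nu$. We order the rows so that those outside $I$ are $1,\dots,N$, and take
\begin{equation}\label{eqn:S}
S=\begin{pmatrix}S'&0\\0&I_{|I|}\end{pmatrix},
\end{equation}
where $S'$ is an $m\times N$ \CS{} matrix. Thus $S$ has $m+|I|$ rows and one nonzero entry per column.

\subsection{Stopped Sketching: Bounding the Error}
The following is Theorem 3.1 of~\cite{LLW21} in a slightly stronger form. Its proof is in Appendix~\ref{sec:main_proof}.

\begin{theorem}\label{thm:main}
Take $\nu=\eps/d$, $m\ge2$ and $\delta\in(0,1/m]$. If
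\[
m\ge 128\,(d/\eps^2)\log(1/\delta)\quad\text{and}\quad d\ge (128/\eps)\log^2(1/\delta),
\]
then the sketch~\eqref{eqn:S} satisfies~\eqref{eqn:embedding} with probability at least $1-\delta$.
\end{theorem}

The original has the same $\nu$ and range of $\delta$, and assumes $m=\Omega((d/\eps^2)(\polylog(1/\eps)+\log(1/\delta)))$ and $d=\Omega((1/\eps)\polylog(1/\eps)\log^2(1/\delta))$. It therefore follows from Theorem~\ref{thm:main}.\footnote{The failure event in~\cite{LLW21} is printed with a universal quantifier over $x$. We prove the intended, stronger statement that with probability at least $1-\delta$ no $x$ is distorted.}

Here is the idea. Suppose that the row $u$ lands in a bucket whose current content, multiplied by the new sign, is $y$. The error matrix then changes by $uy^\top+yu^\top$, which has mean zero. While the error is at most $\eps$, we have $\norm{y}_2^2\le2$ and, because the bucket is uniform, $\E\, yy^\top\preceq(2/m)I_d$. So the steps have size $O(\sqrt\nu)$ and total variance $O(d/m)$. Such a martingale moves by about
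\[
\sqrt{(d/m)\log(d/\delta)}+\sqrt{\nu}\log(d/\delta).
\]
The hypothesis on $m$ makes the first term small, and the hypothesis on $d$ does the same for the second.

\subsection{Stopped Sketching: Reducing the Number of Rows}
The informal discussion in~\cite{LLW21} quotes $O((d\polylog(1/\eps)+\log(1/\delta))/\eps^2)$ rows, although $\log(1/\delta)$ is multiplied by $d$ in their theorem. The smaller count is also correct in the range of parameters of that theorem, as we show in Appendix~\ref{sec:linear_proof}.

\begin{theorem}\label{thm:linear}
Take $\nu=\eps/d$ and $\delta\in(0,1/m]$. If $m\ge3072\,d/\eps^2$ and $d\ge(1152/\eps)\log^2(1/\delta)$, then the sketch~\eqref{eqn:S} satisfies~\eqref{eqn:embedding} with probability at least $1-\delta$.
\end{theorem}

The reason is that the bound on $\E\, yy^\top$ does not depend on the past. We can therefore replace each $y$ by an independent vector of scaled random signs. The result is a dense random matrix of norm $O(\sqrt{d/m})$. Tropp~\cite{Tro26} compares matrix martingales with Gaussian matrices in this way, using Stahl's theorem on the trace exponential. Since we can afford to lose a constant factor, an elementary derivative estimate takes the place of that theorem.

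\section{Conclusion}
We showed that the embedding theorem behind the heavy-rows sketch of Li, Lin and Woodruff follows from one fact: a partial sketch that is still accurate has bounded operator norm. The same fact gives a sketch with $|I|+O(d/\eps^2)$ rows. The construction is unchanged, so it can still be applied in input-sparsity time in second order methods.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main_proof}
We begin with a version for an arbitrary threshold $\nu$.

\begin{lemma}\label{lem:main}
Let $\delta\in(0,1)$ and $L=\log(2d/\delta)$. If $m\ge64dL/\eps^2$ and $\nu\le\eps^2/(32L^2)$, then the sketch~\eqref{eqn:S} satisfies~\eqref{eqn:embedding} with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{The stopped error.} For $0\le j\le N$, define the sketch of the first $j$ rows and its error by
\[
Y_j=\sum_{k\le j}v_ke_{p_k}u_k^\top\in\R^{m\times d},\qquad X_j=Y_j^\top Y_j-\sum_{k\le j}u_ku_k^\top.
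\]
The rows in $I$ are kept exactly, so $X_N=(SU)^\top SU-I_d$. Let
\[
y_j=\begin{cases}v_jY_{j-1}^\top e_{p_j}&\text{if }\opnorm{X_k}\le\eps\text{ for all }k<j,\\ 0&\text{otherwise,}\end{cases}
\qquad \Delta_j=u_jy_j^\top+y_ju_j^\top,\qquad M=\sum_{j=1}^N\Delta_j.
\]
In the first case, expanding $Y_j^\top Y_j$ gives $X_j-X_{j-1}=\Delta_j$. So if some $X_j$ has norm greater than $\eps$, then $M$ equals the first such $X_j$. It therefore suffices to prove that $\Pr\{\opnorm{M}>\eps\}\le\delta$.

\medskip\noindent\emph{One step.} Let $\E_j$ denote expectation over $(p_j,v_j)$ with the earlier columns fixed. In the first case above, $Y_{j-1}^\top Y_{j-1}\preceq I_d+X_{j-1}\preceq2I_d$, and $y_j$ is a uniformly random row of $Y_{j-1}$ with a random sign, so $\E_j\,y_jy_j^\top=Y_{j-1}^\top Y_{j-1}/m$. Hence in both cases, given the earlier columns,
\begin{equation}\label{eqn:key}
y_j\text{ is symmetric},\qquad\norm{y_j}_2^2\le2,\qquad\E_j\,y_jy_j^\top\preceq\frac2mI_d.
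\end{equation}
In particular $\E_j\Delta_j=0$, $\opnorm{\Delta_j}\le\sqrt{8\nu}$, and $\E_j\norm{y_j}_2^2\le2d/m$. For every $x\in\R^d$ we have $\norm{\Delta_jx}_2^2\le2\norm{u_j}_2^2\langle y_j,x\rangle^2+2\norm{y_j}_2^2\langle u_j,x\rangle^2$, and so
\[
\E_j\Delta_j^2\preceq V_j:=\frac4m\Big(\norm{u_j}_2^2\,I_d+d\,u_ju_j^\top\Big).
\]
The matrices $V_j$ are deterministic. They satisfy $\sum_jV_j\preceq(8d/m)I_d$ by~\eqref{eqn:rows}, and $\opnorm{V_j}\le8d\nu/m\le2\nu$.

\medskip\noindent\emph{Summing the steps.} Put $\theta=2L/\eps$ and $Z_j=\theta\Delta_j-2\theta^2V_j$. The hypothesis on $\nu$ says that $8\nu\theta^2\le1$, so $Z_j\preceq I_d$ and $4\theta^2V_j\preceq I_d$. Since $e^z\le1+z+z^2$ for all $z\le1$, and $\E_j\Delta_j=0$,
\[
\E_je^{Z_j}\preceq I_d-2\theta^2V_j+\theta^2\,\E_j\Delta_j^2+4\theta^4V_j^2\preceq I_d.
\]
By the Golden--Thompson inequality,
\[
\E_j\tr e^{Z_1+\dots+Z_j}\le\tr\big(e^{Z_1+\dots+Z_{j-1}}\,\E_je^{Z_j}\big)\le\tr e^{Z_1+\dots+Z_{j-1}}.
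\]
Thus $Z=\sum_jZ_j$ satisfies $\E\tr e^Z\le d$. The hypothesis on $m$ says that $16\theta^2d/m\le L$, so $Z\succeq\theta M-LI_d$. If $\lambda_{\max}(M)>\eps$, then $\tr e^Z>e^{\theta\eps-L}=2d/\delta$, which has probability at most $\delta/2$ by Markov's inequality. The same argument with $-\Delta_j$ in place of $\Delta_j$ bounds the probability that $\lambda_{\max}(-M)>\eps$.
\end{proof}

It remains to substitute $\nu=\eps/d$.

\begin{repmain}
Take $\nu=\eps/d$, $m\ge2$ and $\delta\in(0,1/m]$. If $m\ge128(d/\eps^2)\log(1/\delta)$ and $d\ge(128/\eps)\log^2(1/\delta)$, then the sketch~\eqref{eqn:S} satisfies~\eqref{eqn:embedding} with probability at least $1-\delta$.
\end{repmain}

\begin{proof}
Since $\delta\le1/2$, we have $2d\le m\le1/\delta$, and hence $L\le2\log(1/\delta)$. The two assumptions now give $m\ge64dL/\eps^2$ and $\eps/d\le\eps^2/(32L^2)$, so Lemma~\ref{lem:main} applies.
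\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear_proof}
For symmetric matrices $H$ and $D$, let $Q_H(D)$ be the second derivative of $t\mapsto\tr e^{H+tD}$ at $0$. This is a quadratic form in $D$. The next lemma comes from bounding the third derivative by the second, a property known as generalized self-concordance~\cite{Bac10}.

\begin{lemma}\label{lem:taylor}
The form $Q_H$ is positive semidefinite, and if $\opnorm{D}\le1/3$, then
\[
\tfrac14Q_H(D)\le\tfrac12\big(\tr e^{H+D}+\tr e^{H-D}\big)-\tr e^H\le Q_H(D).
\]
\end{lemma}

\begin{proof}
Write $K=H+tD$ and $f(t)=\tr e^K$, so that $f'(t)=\tr(De^K)$. Duhamel's formula $\frac{d}{dt}e^{sK}=\int_0^se^{aK}De^{(s-a)K}\,da$ gives
\[
f''(t)=\int_0^1\tr\big(De^{sK}De^{(1-s)K}\big)\,ds=2\int_0^{1/2}\norm{B_a}_F^2\,da\ge0,\qquad B_a:=e^{aK}De^{(1/2-a)K},
\]
and, with $c=1-a-b$,
\[
f'''(t)=2\iint_{a,b,c\ge0}\tr\big(e^{aK}De^{bK}De^{cK}D\big)\,da\,db.
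\]
By cyclic symmetry, the last integral is three times its part over the region where $c$ is the largest of $a,b,c$. In that region $a,b\le1/2$. The integrand equals $\tr(DB_bB_a^\top)$, so
\[
|f'''(t)|\le6\opnorm{D}\int_0^{1/2}\!\!\int_0^{1/2}\frac{\norm{B_a}_F^2+\norm{B_b}_F^2}{2}\,da\,db=\frac32\opnorm{D}\,f''(t)\le\frac12f''(t).
\]
As $e^{1/2}<2$, Gr\"onwall's inequality yields $\frac12f''(0)\le f''(t)\le2f''(0)$ for $|t|\le1$. Now use $f(1)+f(-1)-2f(0)=\int_{-1}^1(1-|t|)f''(t)\,dt$.
\end{proof}

\begin{replinear}
Take $\nu=\eps/d$ and $\delta\in(0,1/m]$. If $m\ge3072\,d/\eps^2$ and $d\ge(1152/\eps)\log^2(1/\delta)$, then the sketch~\eqref{eqn:S} satisfies~\eqref{eqn:embedding} with probability at least $1-\delta$.
\end{replinear}

\begin{proof}
Keep $L$, $\theta$, $y_j$, $\Delta_j$ and $M$ from Appendix~\ref{sec:main_proof}. Neither the reduction to $M$ nor~\eqref{eqn:key} used any assumption on $m$ or $\nu$. Again $L\le2\log(1/\delta)$, so $d\ge288L^2/\eps$. This gives $d\ge L$ and $\theta\sqrt{8\nu}\le1/3$.

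Let $g_1,\dots,g_N$ be uniform on $\{\pm\sqrt{8/m}\}^d$, independent of each other and of $S$. Put $\Gamma_j=u_jg_j^\top+g_ju_j^\top$ and $W=\sum_j\Gamma_j$. Since $\norm{g_j}_2^2\le2$, both $\theta\Delta_j$ and $\theta\Gamma_j$ have norm at most $1/3$.

Condition on the first $j-1$ columns of $S'$ and on $g_{j+1},\dots,g_N$. This fixes the matrix $H=\theta\sum_{k<j}\Delta_k+\theta\sum_{k>j}\Gamma_k$. Under this conditioning, $y_j$ and $g_j$ are symmetric, and $\E\,y_jy_j^\top\preceq\frac14\E\,g_jg_j^\top$ by~\eqref{eqn:key}. Since $y\mapsto Q_H(u_jy^\top+yu_j^\top)$ is a positive semidefinite quadratic form, Lemma~\ref{lem:taylor} gives
\[
\E\tr e^{H+\theta\Delta_j}-\tr e^H\le\E\,Q_H(\theta\Delta_j)\le\tfrac14\E\,Q_H(\theta\Gamma_j)\le\E\tr e^{H+\theta\Gamma_j}-\tr e^H.
\]
Removing the conditioning and applying this for $j=N,\dots,1$, we obtain
\begin{equation}\label{eqn:compare}
\E\tr e^{\theta M}\le\E\tr e^{\theta W}\le d\,\E e^{\theta\opnorm{W}}.
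\end{equation}

There is a set of at most $9^d$ unit vectors over which $2\max_x|x^\top Bx|\ge\opnorm{B}$ for every symmetric $d\times d$ matrix $B$~\cite[Lemmas 5.2 and 5.4]{Ver12}. For a unit vector $x$, the quantity $x^\top Wx=2\sum_j\langle u_j,x\rangle\langle g_j,x\rangle$ is a linear combination of independent signs whose squared coefficients sum to at most $32/m$. Take $\gamma=\eps m/256$. Using $\cosh z\le e^{z^2/2}$,
\[
\E e^{\gamma\opnorm{W}}\le2\cdot9^d\,e^{64\gamma^2/m}\le e^{3d+\gamma\eps/4}\le e^{\gamma\eps/2}.
\]
Since $\gamma\ge12d/\eps\ge\theta$, Jensen's inequality gives $\E e^{\theta\opnorm{W}}\le e^{\theta\eps/2}=e^L$. By~\eqref{eqn:compare} and Markov's inequality,
\[
\Pr\{\lambda_{\max}(M)>\eps\}\le d\,e^{L-\theta\eps}=\delta/2.
\]
Replacing each $y_j$ by $-y_j$ gives the same bound for $-M$.
\end{proof}

\end{document}
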